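# A Short Proof of Accelerated Mini-Batch SVRG Convergence for Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nitanda's convergence theorems for AMSVRG, an accelerated mini-batch method for finite sums of smooth convex functions. We bound the variance by a tangent plane that already occurs in the deterministic analysis of acceleration. The noise is then absorbed in one line, independently of the momentum weights. The variance bound comes directly from convexity and smoothness. The algorithm and its parameters are unchanged, and we recover the non-strongly and strongly convex results with a slightly better constant.

## 1 Introduction

Our subject is the problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

which covers least squares and logistic regression. We suppose that a minimizer $x_*$ exists. The Euclidean norm and inner product are written $\|\cdot\|$ and $(\cdot,\cdot)$.

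**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

We use this assumption only through the standard bounds

$$
0\le \phi(u)-\phi(x)-(\nabla\phi(x),u-x)\le \tfrac L2\|u-x\|^2,\qquad \phi\in\{f,f_1,\dots,f_n\}. \tag{2}
$$

The next assumption is needed for Theorem 3 alone.

**Assumption 2.** The function $f$ is $\mu$-strongly convex for some $\mu>0$. We put $\kappa=L/\mu$.

Nitanda [1] obtained AMSVRG by combining SVRG [2, 3] with linear coupling [4]. He showed that it reaches expected accuracy $\epsilon$ with

$$
\tilde O\Big(n+\min\Big\{\frac L\epsilon,\ n\sqrt{\frac L\epsilon}\Big\}\Big)
\qquad\text{and}\qquad
\tilde O\big(n+\min\{\kappa,\ n\sqrt\kappa\}\big)
$$

component gradients in the convex and strongly convex cases, respectively. Both bounds follow from one theorem about a single stage. Its proof imports a variance bound from [3] that contains the objective gap at the query point. The method outputs a different point, so these extra gaps must be carried through the analysis and offset by a reserve in the momentum weights.

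Later work treats the variance in other ways, for other algorithms. Katyusha [5] and DASVRDA [6] achieve better complexities by adding momentum terms. In particular, [5] bounds the variance by the linearization error at the snapshot and modifies the iteration to cancel it. Driggs et al. [7] use a recursion for the mean squared error. Ilandarideva et al. [8] identify the mismatch between query and output points as the obstacle under state-dependent noise. Closest to our argument are Rodomanov, Jiang and Stich [9]. They control the variance by linearization errors and obtain accelerated rates involving only the variance at the minimizer, for adaptive methods on bounded domains. We know of no proof of the AMSVRG theorems other than Nitanda's.

Our proof rests on the following observation. Let $\ell$ be the tangent plane of $f$ at the query point. The deterministic proof of acceleration ends by using $\ell(x_*)\le f(x_*)$. With the batch sizes of AMSVRG, the whole effect of the noise is to replace $\ell(x_*)$ in that step by

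$$
(1-p)\,\ell(x_*)+p\,f(\tilde x),
$$

where $\tilde x$ is the snapshot and $p\le1$ is the batch parameter. The same last step therefore finishes the stochastic proof. It needs no sum over query points, momentum reserve or error recursion.

The principle of paying for variance with linearization errors is due to earlier work [5, 7, 9], and our potential function is the usual one [4, 10, 11]. Our contribution is the reduction of the analysis in [1] to the observation above, together with a direct proof of the variance bound it requires.

Section 2 fixes the accelerated iteration, and Section 3 proves the variance bound. Section 4 proves Theorems 1–3 of [1]. The Supplementary Material covers its Theorem 4.

## 2 Accelerated Gradient Descent

Let $\omega:\mathbb R^d\to\mathbb R$ be differentiable and 1-strongly convex. Its Bregman divergence satisfies

$$
V_z(u)=\omega(u)-\omega(z)-(\nabla\omega(z),u-z)\ \ge\ \tfrac12\|u-z\|^2 .
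$$

With a direction $v_{k+1}$ in place of $\nabla f(x_{k+1})$, the iteration of [4] reads

$$
\begin{aligned}
x_{k+1}&=(1-\tau_k)y_k+\tau_kz_k,\\
y_{k+1}&=x_{k+1}-\tfrac1L v_{k+1},\\
z_{k+1}&=\arg\min_{z\in\mathbb R^d}\{\alpha_{k+1}(v_{k+1},z-z_k)+V_{z_k}(z)\}.
\end{aligned} \tag{3}
$$

We take the parameters of [1],

$$
\alpha_{k+1}=\frac{k+2}{4L},\qquad \frac1{\tau_k}=L\alpha_{k+1}+\frac12=\frac{k+4}4\qquad(k\ge0), \tag{4}
$$

and set $\alpha_0=0$. They satisfy

$$
L\alpha_{k+1}^2\le\frac{\alpha_{k+1}}{\tau_k},\qquad
0\le\frac{\alpha_{k+1}}{\tau_k}-\alpha_{k+1}\le L\alpha_k^2, \tag{5}
$$

since the difference in the second condition equals $k(k+2)/(16L)$.

## 3 Stochastic Variance Reduction Gradient

Fix a snapshot $\tilde x$ and a query point $x$. For a uniformly random subset $I\subset\{1,\dots,n\}$ of size $b$, the SVRG direction is

$$
v=\nabla f(\tilde x)+\frac1b\sum_{i\in I}\big(\nabla f_i(x)-\nabla f_i(\tilde x)\big). \tag{6}
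$$

Its mean is $\nabla f(x)$. Put $\delta(b)=\frac{n-b}{b(n-1)}$. If $n=1$, the direction is exact and all statements below hold with $\delta=0$.

**Normalization.** Replace each $f_i(u)$ by $f_i(u)-f_i(x_*)-(\nabla f_i(x_*),u-x_*)$, the auxiliary function used in [2]. Since $\nabla f(x_*)=0$, this changes $f$ only by a constant. It preserves (2) and leaves (6) unchanged, so it does not affect the iterates. In the proofs of Lemma 1 and Theorem 1 we may therefore assume

$$
0\le f_i(u)\le\tfrac L2\|u-x_*\|^2\quad\text{for all }i\text{ and }u. \tag{7}
$$

In particular, $f\ge0$ and $f(x_*)=0$.

**Lemma 1.** *Let Assumption 1 hold, and let $\ell(u)=f(x)+(\nabla f(x),u-x)$. Then*

$$
\mathbb E\|v-\nabla f(x)\|^2\le 4L\,\delta(b)\,\big(f(\tilde x)-\ell(x_*)\big).
$$

*Proof.* Let $\ell_i$ be the tangent plane of $f_i$ at $x$, and let $\xi_i=\nabla f_i(x)-\nabla f_i(\tilde x)$. For every $h$, convexity, (7) and smoothness give, in turn,

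$$
\begin{aligned}
\ell_i(x_*)+(\nabla f_i(x),h)&\le f_i(x_*+h)\\
&\le f_i(\tilde x-h)+\tfrac L2\|h\|^2\\
&\le f_i(\tilde x)-(\nabla f_i(\tilde x),h)+L\|h\|^2 .
\end{aligned}
$$

Taking $h=\xi_i/(2L)$ yields $\|\xi_i\|^2\le4L\,(f_i(\tilde x)-\ell_i(x_*))$.

The error $e=v-\nabla f(x)$ is the average over $I$ of the centered vectors $\zeta_i=\xi_i-\frac1n\sum_r\xi_r$. Let $j$ be a uniformly random element of $I$. Then $j$ is uniform on $\{1,\dots,n\}$ and $e=\mathbb E[\zeta_j\mid I]$. Given $j$, each of the other $b-1$ sampled vectors has mean $-\zeta_j/(n-1)$, so

$$
\mathbb E[e\mid j]=\frac1b\Big(1-\frac{b-1}{n-1}\Big)\zeta_j=\delta(b)\,\zeta_j .
$$

Hence

$$
\mathbb E\|e\|^2=\mathbb E(\zeta_j,e)=\delta(b)\,\mathbb E\|\zeta_j\|^2\le\delta(b)\,\mathbb E\|\xi_j\|^2\le4L\,\delta(b)\big(f(\tilde x)-\ell(x_*)\big).\qquad\blacksquare
$$

The bound on the average of $\|\xi_i\|^2$ can also be obtained by splitting at $\nabla f_i(x_*)$ and applying co-coercivity twice, in the spirit of [3, 9]. The chain above replaces both steps.

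## 4 Algorithms

One stage of AMSVRG is the following procedure. It is Algorithm 1 of [1] with Option I and $\eta=1/L$, the version to which the theorems there apply.

> **Algorithm 1** $(y_0,\ z_0,\ m,\ (b_{k+1})_{k\ge0})$
>
> 1. Compute $\nabla f(y_0)$.
> 2. For $k=0,\dots,m$, perform (3) with the parameters (4). Obtain $v_{k+1}$ from (6) with $x=x_{k+1}$, $\tilde x=y_0$ and a fresh subset of size $b_{k+1}$.
> 3. Return $y_{m+1}$.

### 4.1 Convergence analysis of a single stage

Theorem 1 of [1] is the following statement with $p\le\frac12$ and with $\frac52$ in place of $\frac94$.

**Theorem 1.** *Let Assumption 1 hold, let $p\in(0,1]$, and suppose that $4L\,\delta(b_{k+1})\,\alpha_{k+1}\le p$ for all $k$. For any $y_0,z_0$ and $m\ge0$, Algorithm 1 satisfies*

$$
\mathbb E[f(y_{m+1})-f(x_*)]\le\frac{16L}{(m+2)^2}V_{z_0}(x_*)+\frac94\,p\,\big(f(y_0)-f(x_*)\big).
$$

*In particular, if $q>0$ and $m\ge4\sqrt{\frac{LV_{z_0}(x_*)}{q(f(y_0)-f(x_*))}}$, then*

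$$
\mathbb E[f(y_{m+1})-f(x_*)]\le\Big(q+\frac94p\Big)\big(f(y_0)-f(x_*)\big).
$$

*Proof.* Normalize as in (7), and put

$$
\Phi_k=L\alpha_k^2f(y_k)+V_{z_k}(x_*).
$$

Fix $k$ and condition on the earlier batches. Write $x,v,\alpha,\tau$ for $x_{k+1},v_{k+1},\alpha_{k+1},\tau_k$. Let $\ell$ be the tangent plane of $f$ at $x$, and let $\sigma^2=\mathbb E\|v-\nabla f(x)\|^2$.

Smoothness gives

$$
f(y_{k+1})\le f(x)-\tfrac1L(\nabla f(x),v)+\tfrac1{2L}\|v\|^2 .
$$

Substituting the optimality condition $\nabla\omega(z_{k+1})=\nabla\omega(z_k)-\alpha v$ into the definition of $V$ gives

$$
V_{z_{k+1}}(x_*)-V_{z_k}(x_*)=\alpha(v,x_*-z_{k+1})-V_{z_k}(z_{k+1})\le\alpha(v,x_*-z_k)+\tfrac12\alpha^2\|v\|^2,
$$

where we used $V_{z_k}(z_{k+1})\ge\frac12\|z_{k+1}-z_k\|^2$ and completed the square.

Add $L\alpha^2$ times the first inequality to the second. Since $\mathbb Ev=\nabla f(x)$ and $\mathbb E(v-\nabla f(x),v)=\sigma^2$, we obtain

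$$
\mathbb E\,\Phi_{k+1}\le V_{z_k}(x_*)+\big[L\alpha^2f(x)-\alpha\ell(z_k)\big]+\alpha\big[\ell(x_*)+\alpha\sigma^2\big]. \tag{8}
$$

The first bracket contains no noise. We have $0\le f(x)=(1-\tau)\ell(y_k)+\tau\ell(z_k)$. Using (5), $\ell\le f$ and $f\ge0$, we get

$$
L\alpha^2f(x)-\alpha\ell(z_k)\le\frac\alpha\tau f(x)-\alpha\ell(z_k)=\Big(\frac\alpha\tau-\alpha\Big)\ell(y_k)\le L\alpha_k^2f(y_k).
$$

For the second bracket, Lemma 1 and $\ell(x_*)\le0\le f(y_0)$ give

$$
\ell(x_*)+\alpha\sigma^2\le(1-p)\,\ell(x_*)+p\,f(y_0)\le p\,f(y_0). \tag{9}
$$

Thus $\mathbb E\,\Phi_{k+1}\le\Phi_k+p\,\alpha_{k+1}f(y_0)$. Taking total expectations and summing over $k$,

$$
\frac{(m+2)^2}{16L}\,\mathbb Ef(y_{m+1})\le\mathbb E\,\Phi_{m+1}\le V_{z_0}(x_*)+\frac{(m+1)(m+4)}{8L}\,p\,f(y_0).
$$

The first claim follows because $9(m+2)^2-8(m+1)(m+4)=(m-2)^2\ge0$. Inserting the lower bound on $m$ gives the second. $\blacksquare$

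Table 1 lists what has been removed from the original argument. What remains, besides Lemma 1 and line (9), is the deterministic proof of acceleration.

**Table 1: Comparison of the two proofs.**

| Step | Proof in [1] | Present proof |
|---|---|---|
| Variance of one component | Imported from [3], which uses co-coercivity twice | One chain of the inequalities (2) |
| Sampling without replacement | Count of subsets and pairs | One conditional mean |
| Gaps at the query points | Weighted sum carried through Lemma 2 of [1] | Not carried |
| Absorbing the noise | Joint condition on $\tau_k$, $\alpha_{k+1}$ and $b_{k+1}$ | Line (9), which does not involve $\tau_k$ |

The classical parameters $\alpha_{k+1}=\frac{k+2}{2L}$, $\tau_k=\frac2{k+2}$ show that the two arguments differ in substance. These also satisfy (5), so our one-step inequality for $\Phi_k$ holds for them unchanged. In Lemma 2 of [1] they give the query-point gaps the weights $-4L\delta(b_{k+1})\alpha_{k+1}^2$. These weights are negative unless the batch is full, so the terms cannot be discarded.

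### 4.2 Multi-Stage Scheme

Fix $p,q>0$ with $\rho=q+\frac94p<1$. This includes the choice $p=\frac1{10}$, $q=\frac14$ of [1]. Write $\Delta_s=f(w_s)-f(x_*)$ and, as in [1], set

$$
b_{k+1}=\left\lceil\frac{n(k+2)}{p(n-1)+k+2}\right\rceil,\qquad
m_s=\left\lceil4\sqrt{\frac{LV_{w_s}(x_*)}{q\,\Delta_s}}\right\rceil. \tag{10}
$$

> **Algorithm 2 (AMSVRG).** For $s=0,1,\dots$, let $w_{s+1}$ be the output of Algorithm 1 with $y_0=z_0=w_s$ and $m=m_s$. If $\Delta_s=0$, remain at $w_s$ and do no further work.

The batch condition of Theorem 1 is $(k+2)(n-b)\le pb(n-1)$, and $b_{k+1}$ is its least integer solution. Given $w_s$, the length $m_s$ is fixed. Theorem 1 therefore yields

$$
\mathbb E[\Delta_{s+1}\mid w_0,\dots,w_s]\le\rho\,\Delta_s. \tag{11}
$$

The denominator of $b_{k+1}$ is at least $\max\{k+2,\ pn\}$. A stage with parameter $m$ thus uses at most

$$
n+2(m+1)\min\{n,\ \lceil(m+2)/p\rceil\}
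$$

component gradients. If $m\le\lceil4\sqrt K\rceil$, this number is

$$
O\big(n+\min\{K,\ n\sqrt K\}\big)=O\Big(n+\frac{nK}{n+\sqrt K}\Big). \tag{12}
$$

From now on let $0<\epsilon<\Delta_0$ and $S=\lceil\log_{1/\rho}(2\Delta_0/\epsilon)\rceil$. For general convex problems, [1] imposes the following condition.

**Assumption 3.** All the points $w_s$ lie in a fixed compact set $\Omega$.

Then $R=\max_{w\in\Omega}V_w(x_*)$ is finite. As in [1], the notation $O$ hides $p$, $q$, $R$ and $\Delta_0$.

The count in [1] charges only for stages that begin above the target accuracy. We make this explicit by stopping at

$$
T=\min\big\{S,\ \inf\{s:\Delta_s\le\epsilon/2\}\big\},
$$

which uses no information beyond that in (10). Every executed stage has $\Delta_s>\epsilon/2$, so (12) applies with $K=2LR/(q\epsilon)$.

To check the accuracy, let $X_s=\Delta_s$ if $\Delta_0,\dots,\Delta_s$ all exceed $\epsilon/2$, and let $X_s=0$ otherwise. By (11), $\mathbb EX_{s+1}\le\rho\,\mathbb EX_s$. Since $\Delta_T\le\epsilon/2+X_S$, we get $\mathbb E\Delta_T\le\epsilon/2+\rho^S\Delta_0\le\epsilon$. This proves the main complexity bound.

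**Theorem 2.** *Under Assumptions 1 and 3, AMSVRG with parameters (4) and (10) attains $\mathbb E[f(w_T)-f(x_*)]\le\epsilon$ within $O(\log\frac1\epsilon)$ stages. The number of component gradients it evaluates is*

$$
O\left(\Big(n+\frac{nL}{\epsilon n+\sqrt{\epsilon L}}\Big)\log\frac1\epsilon\right).
$$

Now replace Assumption 3 by Assumption 2 and, following [1], take $\omega=\frac12\|\cdot\|^2$. Then $V_{w_s}(x_*)=\frac12\|w_s-x_*\|^2\le\Delta_s/\mu$, so (12) applies to every stage with $K=\kappa/q$. By (11), $\mathbb E\Delta_S\le\rho^S\Delta_0\le\epsilon$. This gives the strongly convex bound.

**Theorem 3.** *Under Assumptions 1 and 2, AMSVRG with $\omega=\frac12\|\cdot\|^2$ and parameters (4) and (10) attains $\mathbb E[f(w_S)-f(x_*)]\le\epsilon$. The number of component gradients it evaluates is*

$$
O\left(\Big(n+\frac{n\kappa}{n+\sqrt\kappa}\Big)\log\frac1\epsilon\right).
$$

## 5 Conclusion

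The variance of the SVRG direction is controlled by the objective value at the snapshot minus the value of the current tangent plane at the minimizer. With the variance in this form, the guarantees of AMSVRG follow from the deterministic potential argument and the single extra inequality (9).

## Supplementary Material

### A. Modified AMSVRG without the boundedness assumption

The modified method of [1] starts stage $s$ from $y_0=w_s$ and $z_0=w_0$. It uses the batch sizes (10) and the constant length

$$
m=\left\lceil4\sqrt{LV_{w_0}(x_*)/\epsilon'}\right\rceil
$$

for a tolerance $\epsilon'>0$. Suppose that $a=\frac94p<1$, which includes the value $p=\frac14$ suggested in [1].

Theorem 1 allows $z_0\ne y_0$, so it gives $\mathbb E\Delta_{s+1}\le\epsilon'+a\,\mathbb E\Delta_s$. By induction,

$$
\mathbb E\Delta_s\le\frac{\epsilon'}{1-a}+a^s\Delta_0 .
$$

For $\epsilon'=(1-a)\epsilon/2$ and $s=\lceil\log_{1/a}(2\Delta_0/\epsilon)\rceil$, the right side is at most $\epsilon$. Each stage obeys (12) with $K=LV_{w_0}(x_*)/\epsilon'$. Letting $O$ also hide $V_{w_0}(x_*)$, we obtain the last theorem of [1].

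**Theorem 4.** *Under Assumption 1, the modified AMSVRG reaches expected accuracy $\epsilon$ with*

$$
O\left(\Big(n+\min\Big\{\frac L\epsilon,\ n\sqrt{\frac L\epsilon}\Big\}\Big)\log\frac1\epsilon\right)
$$

*component gradient evaluations.*
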